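\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cYh}{\widehat{\mathcal Y}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\pt}{\tilde p}
\newcommand{\ft}{\tilde f}
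\newcommand{\ind}{\mathbf 1}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rct}{\cD_{\mathrm{rct}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\E}{\mathbb E}

\title{Performative Omnipredictors of Size Linear in $1/\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A performative omnipredictor is a model of how outcomes respond to decisions, from which a near-optimal decision rule can be read off for every loss in a given collection. Kim and Perdomo \cite{KP} proved that if there are $k$ decisions, and the losses and benchmark rules have circuits of size $s$, then there is an omnipredictor with error $\eps$ and size $\poly(s,k)/\eps^2$.

We improve the size to $\poly(s,k)/\eps$ under the same hypotheses, and show that this exponent is optimal. The predictor is deterministic, and the losses may depend arbitrarily on the individual. For robustness to covariate shifts with density ratio at most $\omega_{\max}$, the factor $\omega_{\max}^2/\eps^2$ likewise becomes $\omega_{\max}/\eps$. Outcome indistinguishability cannot give these bounds, since it can require size nearly $1/\eps^2$. We replace it with a one-sided \emph{covering} condition, which we obtain by combining boosting with rescaling ideas from linear programming.
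\end{abstract}

\section{Introduction}

Predictions about people are usually made so that someone can act on them, and the action changes what happens next. A hospital that flags a patient as likely to be readmitted will schedule follow-up care, which makes readmission less likely. Such predictions are called \emph{performative} \cite{PZMH}. Their users rarely share an objective. One wants an accurate forecast, another wants few readmissions, and a third weighs readmissions against a cost of care that varies between patients.

Kim and Perdomo \cite{KP} showed that one small model can serve all of these users, however complicated the true response to decisions may be. Their model is assembled from about $1/\eps^2$ copies of the users' losses and benchmark rules, where $\eps$ is the excess loss that a user tolerates. This rate is familiar from boosting and online learning: correcting an error of size $\eps$ improves a quadratic potential by $\eps^2$. In this work we show that the right rate for omniprediction is $1/\eps$.

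\subsection{Omniprediction under Outcome Performativity}

We work in the model of \cite{KP}. An individual $x\in\cX=\{0,1\}^n$ is drawn from a distribution $\cD$ and receives a decision $a$ from a set $\cYh$ of size $k\ge2$. The outcome $y\in\{0,1\}$ equals $1$ with probability $p^*(x,a)$. The function $p^*$, called \emph{Nature}, is arbitrary. For a loss $\ell:\cX\times\cYh\times\{0,1\}\to[0,1]$, the performative risk of a decision rule $h:\cX\to\cYh$ is
\[
\risk_\ell(h)=\E_{x\sim\cD,\ y\sim p^*(x,h(x))}[\ell(x,h(x),y)].
\]
A predictor $\pt:\cX\times\cYh\to[0,1]$ induces the \emph{best response} $\ft_\ell$, which assigns to $x$ the decision $a$ minimizing $\E_{y\sim\pt(x,a)}[\ell(x,a,y)]$. Ties go to the first such decision.

\begin{definition*}[Performative Omnipredictor \cite{KP}]
Let $\cL$ be a set of losses and $\cH$ a class of decision rules. A predictor $\pt$ is an $(\cL,\cH,\eps)$-performative omnipredictor if
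$\risk_\ell(\ft_\ell)\le\min_{h\in\cH}\risk_\ell(h)+\eps$ for every $\ell\in\cL$.
\end{definition*}

\subsection{Our Contributions}

\paragraph{Omnipredictors of Size $1/\eps$ Exist.}
Our main result removes a factor of $1/\eps$ from the main theorem of \cite{KP}, with no additional assumption.

\begin{result}\label{thm:main}
Suppose the losses in $\cL$ and the rules in $\cH$ have circuits of size $s$. For every $\cD$, $p^*$ and $\eps\in(0,1/2]$, there is an $(\cL,\cH,\eps)$-performative omnipredictor of circuit size
\[
\poly(s,k)/\eps .
\]
There is also one of size $(s/\eps+n^2)\cdot\poly(k,\log(|\cL|/\eps))$.
\end{result}

If the predictor may be a mixture, the dependence on $|\cL|$ disappears and the size is $(s/\eps)\cdot\poly(k,\log(1/\eps))$; see Corollary~\ref{cor:mixture}. The proof also applies to larger outcome sets and to supervised multiclass prediction with finitely many decisions.

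\paragraph{The Rate Is Optimal, and Indistinguishability Cannot Reach It.}
The construction of \cite{KP} enforces \emph{performative outcome indistinguishability} (POI): each $h\in\cH$ has the same risk, up to $\eps$, whether outcomes follow $\pt$ or $p^*$. Two short counting arguments put Theorem~\ref{thm:main} in context.

\begin{result}[Informal]\label{thm:lower}
Let $k=2$. There are instances on which every performative omnipredictor has size $\Omega\big(\frac{s/\eps}{\log(s/\eps)}\big)$. There are instances with $s=O(\log(1/\eps))$ on which every POI predictor has size $\Omega\big(\frac{1/\eps^2}{\log(1/\eps)}\big)$.
\end{result}

\paragraph{Small Omnipredictors Can Be Learned.}
Let $\rct$ be the distribution of $(x,a,y)$ when the decision $a$ is uniformly random. Our construction can be run with the resources assumed in \cite{KP}, namely samples from $\rct$ and a weak cost-sensitive learner $\cA$ for $\cH$ (see Section~\ref{sec:supervised}).

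\begin{result}\label{thm:learn}
Let $\eps,\delta\in(0,1/2]$ and $\Lambda=k+\log(|\cL|/(\eps\delta))$. In the setting of Theorem~\ref{thm:main}, there is an algorithm that, with probability $1-\delta$, returns an $(\cL,\cH,\eps)$-performative omnipredictor of size $(s/\eps+n^2)\Lambda^{O(1)}$. It makes $O(|\cL|\log(1/\eps))$ calls to $\cA$. Outside these calls, it uses $\Lambda^{O(1)}/\eps^3$ samples from $\rct$ and time $|\cL|\cdot\poly(s,\Lambda,1/\eps)$.
\end{result}

For comparison, the bounds of \cite{KP} are $O(|\cL|k/\eps^2)$ calls and a number of samples growing as $1/\eps^4$.

\paragraph{Universal Adaptability Has Linear Cost.}
Let $\cW$ be a class of weight functions $\omega:\cX\to[0,\omega_{\max}]$ with $\E_\cD[\omega]=1$, and let $\cD_\omega(x)=\omega(x)\cD(x)$. An omnipredictor is \emph{$\cW$-universally adaptable} if its guarantee holds over every $\cD_\omega$. The size bound of \cite{KP} for such predictors is $\poly(s,k)\,\omega_{\max}^2/\eps^2$.

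\begin{result}\label{thm:ua}
If the functions in $\cL$, $\cH$ and $\cW$ have circuits of size $s$, there is a $\cW$-universally adaptable $(\cL,\cH,\eps)$-performative omnipredictor of size $\poly(s,k)\,\omega_{\max}/\eps$. The exponents of $\omega_{\max}$ and $1/\eps$ are optimal.
\end{result}

\subsection{Our Techniques: Covering by Safe Sets}

The main idea already appears with one loss and two decisions.

\begin{example*}
Suppose the benchmark $h$ treats nobody, and our predictor recommends treating a set $S$. We would like to know that treating $S$ does no harm on average. Suppose we know only that treating some larger set $F\supseteq S$ does no harm. Treating $S$ might still raise the risk by some $\rho>0$. In that case, however, treating $F\setminus S$ \emph{lowers} the risk by at least $\rho$. The failure of the predictor has given us a rule that beats $h$ by as much as the predictor loses.
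\end{example*}

\paragraph{From Covering to Omniprediction.}
Call a set such as $F$ \emph{safe}, and call a predictor \emph{covered} if each switch it recommends takes place inside a union of a few safe sets. As in the example, a covered predictor gives each loss a short list of $m$ rules whose average risk is essentially at most that of the benchmark. One of them is the best response to the predictor. We can therefore commit to the predictor with probability $1/m$, take the best of the other rules as the new benchmark, and repeat. The uncommitted probability decays geometrically.

\paragraph{Building Covered Predictors.}
Safe sets can be found with a \emph{linear} potential, so that an error of size $\eps$ yields progress $\eps$. For each individual we keep a running sum of loss-difference vectors, and we accept a new term only if it does not increase a certain convex function. When no update makes progress, every acceptance set is safe. For a given individual, the accepted vectors fill a halfspace apart from a margin along its boundary. To dispose of the margin, we change that individual's inner product and start again. After $O(k\log(k/\eps))$ such phases, the accepted regions together contain an entire halfspace, up to error $\eps$. Its normal vector is the prediction.

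\paragraph{Removing the Randomness.}
The natural way to derandomize is to choose by hashing which individuals to commit, and to store heavy individuals in a table. The usual analysis needs a table of size $1/\eps^2$, which would undo the improvement. We use the reasoning of the example once more. If hashing makes the risk fluctuate, then a second hash function finds a subset on which a comparable fluctuation works in our favor. This gain pays for the rounding error, and a table of size about $1/\eps$ suffices.

\subsection{Related Work and Discussion}

\paragraph{Omniprediction.}
Omnipredictors were introduced in \cite{GKRSW}. The proof in \cite{KP} adapts loss outcome indistinguishability \cite{GHKRW}, which builds on \cite{HKRR,DKRRY}. Its $1/\eps^2$ rate is that of the regularity lemma \cite{TTV}. Later work has concentrated on samples and regret. For binary supervised learning, $\widetilde O(1/\eps^2)$ samples suffice \cite{OKK}, even for deterministic predictors \cite{NR}; multiclass versions appear in \cite{HTY,FP}. These constructions aggregate at least order $1/\eps^2$ iterates of an online algorithm. To our knowledge, $1/\eps^2$ has remained the best size bound for general bounded losses under outcome performativity.

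\paragraph{Linear Rates in Special Cases.}
For one loss and many groups, decision lists of length $O(1/\eps)$ suffice \cite{TH,GKR}. Our use of a linear potential comes from these works. For binary supervised prediction with proper losses, Gibbs and Tibshirani \cite{GT} merge one classifier for each of $O(1/\eps)$ thresholds. The first argument needs a loss common to all groups, and the second needs an ordered family of thresholds. Neither is available here, since even with two decisions a loss compares them through an arbitrary halfplane that varies with $x$. In an oracle model, \cite{CGb} obtain supervised omnipredictors from $O(1/\eps)$ conditionally multiaccurate predictors when best responses are Lipschitz, and from $O(1/\eps^2)$ otherwise.

\paragraph{Separations and Lower Bounds.}
Casacuberta et al.\ \cite{CGa} show that omniprediction does not imply multiaccuracy, and suggest that passing through indistinguishability may cost efficiency. Theorems~\ref{thm:main} and~\ref{thm:lower} quantify this cost for circuit size. Bateni et al.\ \cite{BHHJT} prove lower bounds quadratic in $1/\eps$ for a different resource, the number of linear scores. Their benchmarks take real-valued actions, whereas our bounds depend polynomially on the number of decisions.

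\paragraph{Rescaling and Derandomization.}
Alternating a coarse first-order phase with a change of inner product is the idea behind rescaled perceptron algorithms \cite{DV,DVZ,HR}. We borrow this idea and its volumetric analysis, although our constraints hold only on average over individuals and need not be feasible for any one of them. Treating heavy and light individuals separately is discussed in \cite{NR}, who point out that direct rounding needs masses below roughly $\eps^2$.

\paragraph{Limitations.}
Our polynomials in $k$ and in the logarithmic factors have large degree, and we have not optimized them. The improvement over \cite{KP} is therefore for small $\eps$. We do not claim that the sample bound of Theorem~\ref{thm:learn} is optimal. Finally, our predictors guarantee good decisions, but they need not give accurate estimates of risk. Theorem~\ref{thm:lower} shows that this is unavoidable at their size.

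\subsection*{Organization}
Section~\ref{sec:cover} defines covering and shows how it leads to omniprediction. Section~\ref{sec:alg} constructs covered predictors and proves Theorems~\ref{thm:main} and~\ref{thm:learn}. Section~\ref{sec:ua} treats universal adaptability, and Section~\ref{sec:lower} proves the lower bounds.

\subsection*{Notation Overview}
Circuits are Boolean with fan-in two, their size includes input and output gates, and numbers are output in fixed-point binary. Hence $n\le s$, the classes $\cL$ and $\cH$ are finite, and $\log|\cL|=O(s\log s)$. A power of two may have a negative exponent.

Identify $\cYh$ with $[k]$, put $d=k+1$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^d$. As in \cite{KP}, we compute the predictions for all decisions at once. A predictor is thus a map
\[
q:\cX\to K:=\{1\}\times[0,1]^k,\qquad q(x)=(1,p(x,1),\dots,p(x,k)),
\]
and $q^*$ denotes Nature. Define
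\[
\ell_a(x)=\ell(x,a,0)\,e_0+\big(\ell(x,a,1)-\ell(x,a,0)\big)e_a .
\]
Then $\risk_\ell(h)=\E_x\ip{\ell_{h(x)}(x)}{q^*(x)}$, and the best response to $q$ minimizes $\ip{\ell_a(x)}{q(x)}$ over $a$. Note that $\ell_a(x)-\ell_{a'}(x)\in[-1,1]^d$. Expectations over $x$ are under $\cD$. We write $\norm{z}$ for the Euclidean norm and $\norm z_M=\sqrt{z^\top Mz}$.

\section{Performative Omniprediction via Covering}\label{sec:cover}

We first define the condition that replaces indistinguishability. We then use it to build a mixture of predictors, and finally give the step that produces a single deterministic predictor.

\subsection{Covered Predictors}

\begin{definition}[Covering]
Let $\cG$ be a finite family of maps $g:\cX\to[-1,1]^d$. A set $F\subseteq\cX$ is \emph{$\eta$-safe} for $g$ if $\E_x[\ind_F(x)\ip{g(x)}{q^*(x)}]\le\eta$. A predictor $q$ is \emph{$(R,\eta)$-covered} for $\cG$ if every $g\in\cG$ has $\eta$-safe sets $F_{g,1},\dots,F_{g,R}$ with
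\[
\{x:\ip{g(x)}{q(x)}\le0\}\subseteq F_{g,1}\cup\dots\cup F_{g,R}.
\]
\end{definition}

We apply the definition to the cost of switching decisions. Fix a loss $\ell$, a rule $h$ and a set $\Omega\subseteq\cX$ of individuals who are still in play. Let
\begin{equation}\label{eq:g}
g_a(x)=\ind_\Omega(x)\big(\ell_a(x)-\ell_{h(x)}(x)\big),\qquad a\in[k].
\end{equation}
Suppose $q$ is $(R,\eta)$-covered for these maps, with sets $F_{a,i}$, and let $f$ be the best response to $q$. We define $m=kR+1$ \emph{alternatives} $h^1,\dots,h^m$, all equal to $h$ outside $\Omega$. The rule $h^1$ equals $f$ on $\Omega$. The others are indexed by pairs $(a,i)$. The one indexed by $(a,i)$ plays $a$ on
\[
P_{a,i}=(\Omega\cap F_{a,i})\setminus\{x: f(x)=a\text{ and $i$ is the least index with }x\in F_{a,i}\}
\]
and follows $h$ elsewhere.

\begin{lemma}\label{lem:exchange}
The alternatives satisfy $\frac1m\sum_{u=1}^m\risk_\ell(h^u)\le\risk_\ell(h)+\eta$.
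\end{lemma}

\begin{proof}
If $x\in\Omega$ and $f(x)=a$, then $\ip{g_a(x)}{q(x)}\le0$, so $x$ lies in some $F_{a,i}$. Hence, for all $x\in\Omega$ and all $a$,
\[
\ind\{f(x)=a\}+\sum_{i}\ind_{P_{a,i}}(x)=\sum_i\ind_{F_{a,i}}(x).
\]
Multiply by $\ip{g_a(x)}{q^*(x)}$, which vanishes outside $\Omega$, then sum over $a$ and take expectations. The left side becomes $\sum_u(\risk_\ell(h^u)-\risk_\ell(h))$. By safety, the right side is at most $kR\eta\le m\eta$.
\end{proof}

\subsection{From Covering to Mixtures}

Take $\Omega=\cX$, and for each $\ell\in\cL$ let $h_{\ell,0}$ be a best rule in $\cH$. For $t=0,\dots,T-1$, let $q_t$ be a predictor that is $(R,\eta)$-covered for the maps \eqref{eq:g} of all the pairs $(\ell,h_{\ell,t})$ at once. Let $f_{\ell,t}$ be the best response to $q_t$, and let $h_{\ell,t+1}$ have the least risk among the alternatives $h^2,\dots,h^m$ to $h_{\ell,t}$.

\begin{proposition}\label{prop:mixture}
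Draw $q_t$ with probability $\frac1m(1-\frac1m)^t$, and a constant predictor with the remaining probability. For every $\ell\in\cL$, the best response to the drawn predictor has expected risk at most $\min_{h\in\cH}\risk_\ell(h)+m\eta+(1-\frac1m)^T$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:exchange},
\[
\tfrac1m\risk_\ell(f_{\ell,t})+(1-\tfrac1m)\risk_\ell(h_{\ell,t+1})\le\risk_\ell(h_{\ell,t})+\eta .
\]
Multiply by $(1-\frac1m)^t$ and sum over $t$. The risks of the $h_{\ell,t}$ telescope, and the error terms total at most $m\eta$. The constant predictor has probability $(1-\frac1m)^T$, and all risks lie in $[0,1]$.
\end{proof}

\subsection{From Covering to Deterministic Predictors}

We now commit to $q$ on a pseudorandom set of individuals. We use the following standard tail bound.

\begin{fact}\label{fact:tail}
There is an absolute constant $C\ge1$ with the following property. Let $r$ be even, and let $Z_1,Z_2,\dots$ be finitely many $r$-wise independent centered variables with $|Z_j|\le\alpha$ and total variance at most $v$. Then $|\sum_jZ_j|\le C(\sqrt{rv}+r\alpha)$ with probability at least $1-2^{-r}$.
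\end{fact}

Indeed, the $r$-th moment of the sum is the same as under full independence. Bernstein's inequality bounds its $r$-th root by $O(\sqrt{rv}+r\alpha)$ \cite[Chapter 2]{BLM}, and Markov's inequality gives the claim.

Fix $\tau>0$ and an even $r\ge4$. Set
\begin{equation}\label{eq:pi}
\alpha=\frac{\tau}{Cr},\qquad \pi=\text{the largest power of two that is at most }\frac1{(32Cm)^2\,r}.
\end{equation}
Draw a set $A\subseteq\cX$ whose membership indicators are $r$-wise independent with mean $\pi$. Independently, draw $4r$ independent functions $\xi:\cX\to\{\pm1\}$, each with $4$-wise independent unbiased values. Let $\cS$ consist of $\emptyset$ and the sets $\xi^{-1}(1)$ and $\xi^{-1}(-1)$. All of these can be realized by random polynomials of degree less than $r$ over a binary field of size $\max(2^n,1/\pi)$. Together they have circuits of size $n^2\poly(r,m)$.

\begin{lemma}\label{lem:commit}
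Suppose $\cD(x)\le\alpha$ for all $x\in\Omega$. Let $h^1,\dots,h^m$ agree with $h$ outside $\Omega$ and have average risk at most $\risk_\ell(h)+5\tau$. For $u\in[m]$ and $G\in\cS$, let $h[u,G]$ be the rule equal to $h^1$ on $A$, to $h^u$ on $G\setminus A$, and to $h$ elsewhere. With probability at least $1-3m2^{-r}$,
\[
\min_{u,G}\risk_\ell(h[u,G])\le\risk_\ell(h)+5\tau .
\]
\end{lemma}

\begin{proof}
Let $c_u(x)=\cD(x)\ip{\ell_{h^u(x)}(x)-\ell_{h(x)}(x)}{q^*(x)}$, so that $|c_u(x)|\le\alpha$. Write
\[
c_u(S)=\sum_{x\in S}c_u(x),\qquad \mu_u=c_u(\cX),\qquad \sigma_u^2=\sum_xc_u(x)^2 .
\]
Then $\sum_u\mu_u\le5m\tau$, and $\risk_\ell(h[u,G])-\risk_\ell(h)=c_1(A)+c_u(G\setminus A)$.

First expose $\cS$. For one sign function, $Z=\sum_x\xi(x)c_u(x)$ has $\E Z^2=\sigma_u^2$ and $\E Z^4\le3\sigma_u^4$. By the Paley--Zygmund inequality, $|Z|\ge\sigma_u/2$ with probability at least $3/16$. The two sets defined by $\xi$ have $c_u$-values $(\mu_u\pm Z)/2$. So, except with probability $m(13/16)^{4r}\le m2^{-r}$, every $u$ has a set $G_u\in\cS$ with
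\[
c_u(G_u)\le\mu_u/2-\sigma_u/4 .
\]

Fix these sets and expose $A$. For any fixed $u$ and $S$, Fact~\ref{fact:tail} and \eqref{eq:pi} give
\[
|c_u(S\cap A)-\pi c_u(S)|\le C(\sigma_u\sqrt{r\pi}+r\alpha)\le\frac{\sigma_u}{32m}+\tau
\]
except with probability $2^{-r}$. Apply this to the $m+1$ pairs $(1,\cX)$ and $(u,G_u)$. Since $\pi\le1/2$, we obtain
\begin{align*}
c_1(A)&\le\pi\mu_1+\frac{\sigma_1}{32m}+\tau,\\
c_u(G_u\setminus A)&\le(1-\pi)c_u(G_u)+\frac{\sigma_u}{32m}+\tau
\le\frac{1-\pi}2\mu_u-\frac{\sigma_u}{16}+\tau .
\end{align*}

Finally, average over the candidates. Give $h[u,G_u]$ weight $\lambda_u=1/m$ for $u\ge2$. Give $h[1,G_1]$ weight $\lambda_1=\frac1m-\frac{2\pi}{1-\pi}$, which is at least $\frac1{2m}$ because $\pi\le\frac1{8m}$. Put the remaining weight on $h[1,\emptyset]$. In the resulting bound, every $\mu_u$ has coefficient $\frac{1-\pi}{2m}$, and $\sigma_1$ has coefficient $\frac1{32m}-\frac{\lambda_1}{16}\le0$. The other $\sigma_u$ have negative coefficients. Therefore
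\[
c_1(A)+\sum_u\lambda_uc_u(G_u\setminus A)\le\frac{1-\pi}{2m}\sum_u\mu_u+2\tau\le5\tau .
\]
Some candidate is at least as good as this average.
\end{proof}

\section{Learning Algorithms for Small Omnipredictors}\label{sec:alg}

This section gives an algorithm, Cover-Boost, that finds a covered predictor after about $1/\tau$ updates. We then explain how to implement its audits from data, and assemble the final circuit.

\subsection{Reducing Covering to Auditing}

Fix a power of two $\tau\le1/2$, and set
\begin{equation}\label{eq:R}
R=2d\lceil\log_2(4d/\tau)\rceil,\qquad\gamma=\frac1{4R},\qquad B=61\,d^{3/2}R^2 .
\end{equation}
For a positive definite matrix $M$ and a point $b\in K$, say that $(M,b)$ \emph{rejects} a vector $g\in\mathbb R^d$ if
\[
\ip gb<-\gamma\,\norm g_M\,\norm b_{M^{-1}} .
\]
That is, $g$ is negative at $b$ by a margin measured in the geometry of $M$. We need two lemmas about this notion, both of which concern a single individual.

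\paragraph{Rescaling.}
The first lemma chooses the matrices so that, whichever points $b_i$ appear, the rejected vectors nearly fill a halfspace.

\begin{lemma}\label{lem:rescale}
Let $b_1,\dots,b_R\in K$ be arbitrary and let $M_0=I$. For each $i$, let $w_i$ be the power of two with $1\le w_i\norm{b_i}_{M_{i-1}^{-1}}<2$, and let
\[
M_i=M_{i-1}+w_i^2\,b_ib_i^\top,\qquad \bar q=\frac{\sum_iw_ib_i}{\sum_iw_i}\in K .
\]
Then $I\preceq M_i\preceq5^iI$. Moreover, suppose $\norm{q-\bar q}\le\tau/(2d)$, $\norm g\le d$ and $\ip gq\le-\tau$. Then $(M_{i-1},b_i)$ rejects $g$ for some $i$.
\end{lemma}

\begin{proof}
The choice of $w_i$ gives $M_{i-1}\preceq M_i\preceq5M_{i-1}$ and
\[
\det M_i=\big(1+w_i^2\norm{b_i}^2_{M_{i-1}^{-1}}\big)\det M_{i-1}\ge2\det M_{i-1}.
\]
Let $W=\sum_iw_i$. Since $\norm{b_i}^2\le d$, the AM--GM inequality yields
\[
(4d/\tau)^2\le2^{R/d}\le(\det M_R)^{1/d}\le\operatorname{tr}(M_R)/d\le1+W^2 .
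\]
Hence $W>2d/\tau$.

Suppose no pair rejects $g$. Put $z_i=w_i\ip g{b_i}$ and $S=\sum_i|z_i|$. We have
\[
\norm g_{M_{i-1}}^2=\norm g^2+\sum_{j<i}z_j^2\le(\norm g+S)^2,
\]
so $z_i\ge-2\gamma(\norm g+S)$ for every $i$. It follows that
\[
W\ip g{\bar q}=\sum_iz_i=S-2\sum_i\max(-z_i,0)\ge S-4\gamma R(\norm g+S)=-\norm g .
\]
Thus $\ip g{\bar q}\ge-d/W>-\tau/2$, and so $\ip gq>-\tau$. This is a contradiction.
\end{proof}

\paragraph{The Acceptance Test.}
For $I\preceq M\preceq16^RI$ and $V\in\mathbb R^d$, define
\begin{gather*}
\psi_M(z)=\norm z^2+20dR\sum_{j=0}^{2R}\norm z_{Q_j},\qquad\text{where }Q_j=(I+4^{-j}M)^{-1},\\
\Psi_M(V)=\max_{z\in K}\ \ip Vz-\psi_M(z).
\end{gather*}
Since $Q_j\preceq I$ and $\norm z\le\sqrt d$ on $K$, we have $0\le\psi_M\le B$ on $K$. The function $\psi_M$ is $2$-strongly convex, and it is differentiable on $K$ because $0\notin K$. Let $b_M(V)$ denote the unique maximizer. The second lemma says that a rejected vector can be added to $V$ at no cost.

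\begin{lemma}\label{lem:absorb}
Let $b\in K$ satisfy $\norm{b-b_M(V)}\le\gamma4^{-R-1}$. If $\norm g\le d$ and $(M,b)$ rejects $g$, then $\Psi_M(V+g)\le\Psi_M(V)$.
\end{lemma}

\begin{proof}
Write $b^\circ=b_M(V)$. Since $\norm b\ge1$, we have $\norm b_{M^{-1}}\ge4^{-R}$, and so $\norm{b-b^\circ}_{M^{-1}}\le\frac\gamma4\norm b_{M^{-1}}$. By the Cauchy--Schwarz and triangle inequalities,
\begin{equation}\label{eq:margin}
\ip g{b^\circ}\le-\tfrac{3\gamma}4\norm g_M\norm b_{M^{-1}}\le-\tfrac\gamma2\norm g_M\norm{b^\circ}_{M^{-1}} .
\end{equation}
A rejected vector is nonzero, and $1\le\norm g_M/\norm g\le2^{2R}$. Choose $j\in\{0,\dots,2R\}$ with $2^j\le\norm g_M/\norm g<2^{j+1}$, and let $Q=Q_j$. Then
\[
\norm g_{Q^{-1}}^2=\norm g^2+4^{-j}\norm g_M^2\le5\norm g^2,
\qquad
\norm{b^\circ}_Q\le2^j\norm{b^\circ}_{M^{-1}} .
\]
With $u=b^\circ/\norm{b^\circ}_Q$, inequality \eqref{eq:margin} therefore gives $\ip gu\le-\norm g/(8R)$.

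Fix $z\in K$, and put $v=z/\norm z_Q$ and $\rho=\norm{v-u}_Q$. By AM--GM,
\[
\ip gv\le\norm g\Big(\sqrt5\,\rho-\frac1{8R}\Big)\le10dR\rho^2 .
\]
The Bregman divergence of the norm $\norm\cdot_Q$ at $z$, based at $b^\circ$, equals $\norm z_Q-z^\top Qu=\norm z_Q\,\rho^2/2$. So $\ip gz$ is at most $20dR$ times this divergence. The other terms of $\psi_M$ are convex and have nonnegative divergences. Hence
\[
\ip gz\le\psi_M(z)-\psi_M(b^\circ)-\ip{\nabla\psi_M(b^\circ)}{z-b^\circ}.
\]
Optimality of $b^\circ$ gives $\ip V{z-b^\circ}\le\ip{\nabla\psi_M(b^\circ)}{z-b^\circ}$. Adding the last two inequalities,
\[
\ip{V+g}z-\psi_M(z)\le\ip V{b^\circ}-\psi_M(b^\circ)=\Psi_M(V).\qedhere
\]
\end{proof}

\paragraph{Algorithm Description.}
Cover-Boost appears in Figure~\ref{fig:alg}. It uses two fixed deterministic procedures, $\widehat\Psi$ and $\widehat b$, which satisfy
\begin{equation}\label{eq:approx}
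|\widehat\Psi_M(V)-\Psi_M(V)|\le\tau/2,\qquad \widehat b_M(V)\in K,\qquad\norm{\widehat b_M(V)-b_M(V)}\le\gamma4^{-R-1}.
\end{equation}
The objects $V$, $M_i$, $b_i$ and $w_i$ are functions of $x$, and each assignment is carried out by adding gates to a circuit.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{center}\underline{Cover-Boost}\end{center}
\textbf{Input:} a finite family $\cG$ of maps $\cX\to[-1,1]^d$, and a tolerance $\tau$.

\smallskip
\textbf{Initialize:} $M_0(\cdot)\gets I$.

\smallskip
\textbf{For} phases $i=1,\dots,R$, with $M=M_{i-1}$:
\begin{enumerate}
\item Set $V(\cdot)\gets0$.
\item \textbf{Audit.} For each $g\in\cG$, let
\[
F_g=\big\{x:\widehat\Psi_{M(x)}\big(V(x)+g(x)-2\tau e_0\big)\le\widehat\Psi_{M(x)}\big(V(x)\big)\big\},
\]
and estimate $\E_x[\ind_{F_g}(x)\ip{g(x)}{q^*(x)}]$ to within $\tau$.
\item \textbf{Update.} If the estimate for some $g$ exceeds $4\tau$, choose one such $g$, set $V\gets V+\ind_{F_g}\cdot(g-2\tau e_0)$, and go to step 2.
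\item \textbf{Rescale.} Record $V_i=V$ and $F_{g,i}=F_g$. Set $b_i(x)=\widehat b_{M(x)}(V(x))$, and define $w_i(x)$ and $M_i(x)$ as in Lemma~\ref{lem:rescale}.
\end{enumerate}
\textbf{Return:} $q$, where $q(x)\in K$ is $\bar q(x)$ rounded to within distance $\tau/(2d)$.
\end{minipage}}
\caption{The algorithm for constructing covered predictors.}\label{fig:alg}
\end{figure}

\begin{proposition}\label{prop:cover}
Cover-Boost makes at most $R(B/\tau+1)$ updates and returns a predictor that is $(R,5\tau)$-covered for $\cG$ by the sets $F_{g,i}$.
\end{proposition}

\begin{proof}
Fix a phase and consider the potential $\E_x\ip{V(x)}{q^*(x)}$, which starts at zero. Since $\ip{e_0}{q^*(x)}=1$, each update raises it by at least $3\tau-2\tau=\tau$. By the definition of $F_g$, no update increases $\widehat\Psi_{M(x)}(V(x))$ at any $x$. So at all times and at every $x$,
\[
\ip V{q^*}\le\Psi_M(V)+\psi_M(q^*)\le\Psi_M(0)+\tau+B\le B+\tau .
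\]
The phase thus makes at most $B/\tau+1$ updates. When it ends, all estimates are at most $4\tau$, so every $F_{g,i}$ is $5\tau$-safe.

Now suppose $\ip{g(x)}{q(x)}\le0$. The vector $g'=g(x)-\tau e_0$ has $\norm{g'}\le\sqrt d+\tau\le d$ and $\ip{g'}{q(x)}\le-\tau$. By Lemma~\ref{lem:rescale}, some pair $(M_{i-1}(x),b_i(x))$ rejects $g'$. Write $M=M_{i-1}(x)$ and $V=V_i(x)$. Every $z\in K$ has $z_0=1$, so Lemma~\ref{lem:absorb} gives
\[
\Psi_M(V+g(x)-2\tau e_0)=\Psi_M(V+g')-\tau\le\Psi_M(V)-\tau .
\]
By \eqref{eq:approx}, $x\in F_{g,i}$.
\end{proof}

\paragraph{Representing Predictors.}
The matrices $M_i$ may be badly conditioned, but this affects only the number of bits we keep.

\begin{lemma}\label{lem:bits}
On the inputs that arise in Cover-Boost, the procedures $\widehat\Psi$ and $\widehat b$, and the computations of $w_i$, $M_i$ and $q$, can each be implemented with $\poly(d,\log(1/\tau))$ gates. They read only that many leading bits of $V$.
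\end{lemma}

\begin{proof}
The entries of $V$ have magnitude $O(B/\tau)$. As functions of $V$, the value $\Psi_M$ is $\sqrt d$-Lipschitz and, by strong convexity, the maximizer $b_M$ is $\frac12$-Lipschitz. We may therefore truncate $V$ to $O(R)$ bits per entry. We also round the output of $\widehat b$ to a fixed dyadic grid with $O(R)$ bits. Each $w_i$ is a power of two in $[d^{-1/2},2\cdot5^{R/2}]$, so all the $M_i$ have $O(R)$-bit entries. The quantities $w_i$, $M_i$ and $\bar q$ are computed by exact rational arithmetic.

A convex $L$-Lipschitz function that can be evaluated to any precision in polynomial time can be minimized over a cube, to additive error $\zeta$, in deterministic time polynomial in the dimension, the input length and $\log(L/\zeta)$ \cite[Chapter 4]{GLS}. This applies to $\psi_M(z)-\ip Vz$, with $L=\poly(d,1/\tau)$. By strong convexity, a $\zeta$-optimal point of $K$ lies within $\sqrt\zeta$ of the optimizer. Taking $\zeta=2^{-O(R)}$ gives \eqref{eq:approx}. These polynomial-time procedures have circuits of polynomial size.
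\end{proof}

\subsection{Reducing Auditing to Supervised Learning}\label{sec:supervised}

The full construction uses three kinds of information about $\cD$ and $p^*$. For the existence theorem they can simply be given. Here we obtain each of them from data, with failure probability $O(\delta')$.

\paragraph{Risk Estimates.}
For the maps \eqref{eq:g}, the audited quantity is a difference of two risks: that of the rule which switches from $h$ to $a$ on $F_g\cap\Omega$, and that of $h$. As in \cite{KP}, we estimate risks by inverse propensity weighting. For $(x,a,y)\sim\rct$, the variable $k\,\ell(x,a,y)\ind\{h(x)=a\}$ lies in $[0,k]$, has mean $\risk_\ell(h)$, and has variance at most $k$. By Bernstein's inequality, a fresh batch of $O(k\log(N/\delta')/\tau^2)$ samples estimates any $N$ given risks to within $\tau/2$.

\paragraph{Initial Rules.}
For each loss we need a rule in $\cH$ whose risk is within $\eps/8$ of the optimum $\mathrm{opt}_\ell$. The weak learner of \cite{KP} takes a parameter $\rho$ and a distribution of pairs $(x,c)$ with $c\in[-1,1]^k$, and returns some $h'\in\cH$. If a rule in $\cH$ has $\E[c(h(x))]\le-\rho$, then $\E[c(h'(x))]\le-\rho/2$. As in \cite{KP}, we assume that it always meets this guarantee.

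Let $\kappa=\eps/32$ and $\rho=\kappa/k$. For $\theta\in[0,1]$, the costs $c(a')=\ell(x,a,y)\ind\{a'=a\}-\theta/k$ give each $h$ expected cost $(\risk_\ell(h)-\theta)/k$. Call the learner and estimate the risk of its output to within $\kappa$. If the estimate is at most $\theta+\kappa$, we have a rule of risk at most $\theta+2\kappa$. Otherwise the output has positive expected cost, which shows that $\mathrm{opt}_\ell>\theta-\kappa$. Binary search over $\theta$, down to an interval of length $\kappa$, finds a rule of risk at most $\mathrm{opt}_\ell+4\kappa$ in $O(\log(1/\eps))$ calls. The searches for different losses run in parallel and share their estimation batches.

\paragraph{Heavy Individuals.}
We need a set $\cX_0$ containing every $x$ with $\cD(x)>\alpha$, and a table of predictions on $\cX_0$ with $O(\log(1/\eps))$ bits per entry, such that
\begin{equation}\label{eq:table}
\sum_{x\in\cX_0}\cD(x)\max_a|\pt(x,a)-p^*(x,a)|\le\eps/8 .
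\end{equation}
Let $\cX_0$ be the set of individuals seen in $N_0=\lceil\alpha^{-1}\ln(1/(\alpha\delta'))\rceil$ samples. It misses a heavy individual with probability at most $\delta'$. Put $\beta=\ln(2kN_0/\delta')$, and fill the table with empirical means from $N_1=\lceil1024k\beta N_0/\eps^2\rceil$ fresh samples.

Individuals of mass below $\eps/(32N_0)$ contribute at most $\eps/32$ to \eqref{eq:table}. By the Chernoff and Hoeffding bounds, with probability $1-O(\delta')$ each remaining pair $(x,a)$ is seen at least $N_1\cD(x)/(2k)$ times and has error at most $\sqrt{k\beta/(N_1\cD(x))}$. By Cauchy--Schwarz, these errors contribute at most $\sqrt{k\beta N_0/N_1}\le\eps/32$. Rounding the entries adds at most another $\eps/32$.

\subsection{End-to-End Analysis}

\paragraph{Parameters.}
Fix $\eps,\delta\in(0,1/2]$ and let $\Lambda=k+\log(|\cL|/(\eps\delta))$. Given a power of two $\tau\le\eps$, define $R$ and $B$ by \eqref{eq:R} and put
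\[
m=kR+1,\qquad r=2\Big\lceil\log_2\frac{12m|\cL|}{\delta\tau}\Big\rceil .
\]
Define $\alpha$ and $\pi$ by \eqref{eq:pi}, and let $T=\lceil\pi^{-1}\ln(32/(\eps\delta))\rceil$. Choose the largest $\tau$ for which $56\,\tau T\le\eps$. Since $T=O\big(k^4\log^4(k|\cL|/(\delta\tau))\big)$, this choice has $1/\tau\le\Lambda^{O(1)}/\eps$. Consequently $R$, $B$, $m$, $r$ and $T$ are all $\Lambda^{O(1)}$, and $1/\alpha\le\Lambda^{O(1)}/\eps$.

\paragraph{The Construction.}
For each $\ell$, start with a rule $h_\ell\in\cH$ of risk at most $\mathrm{opt}_\ell+\eps/8$. Define $\pt$ on $\cX_0$ by a table satisfying \eqref{eq:table}, and change each $h_\ell$ on $\cX_0$ to the best response to this table. Let $\Omega=\cX\setminus\cX_0$. Then repeat the following round $T$ times.
\begin{enumerate}
\item Run Cover-Boost on the $k|\cL|$ maps \eqref{eq:g} given by $\Omega$ and the pairs $(\ell,h_\ell)$. This yields one predictor $q$, and alternatives $h_\ell^1,\dots,h_\ell^m$ for each $\ell$.
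\item Draw fresh $A$ and $\cS$, common to all losses. For each $\ell$, estimate the risks of the rules $h_\ell[u,G]$ to within $\tau$, and replace $h_\ell$ by the one with the smallest estimate.
\item Define $\pt$ to agree with $q$ on $A\cap\Omega$, and set $\Omega\gets\Omega\setminus A$.
\end{enumerate}
At the end, set $\pt=0$ on what remains of $\Omega$.

\begin{proposition}\label{prop:correct}
Given valid initial rules, table and estimates, $\pt$ is an $(\cL,\cH,\eps)$-performative omnipredictor with probability at least $1-\delta/2$.
\end{proposition}

\begin{proof}
The construction maintains the invariant that $\pt$ is defined outside $\Omega$ and that $h_\ell=\ft_\ell$ there. Indeed, every $h_\ell[u,G]$ equals $h_\ell$ outside $\Omega$, and equals the best response to $q$ on $A\cap\Omega$.

Switching to the best response at $x\in\cX_0$ raises the expected loss at $x$ by at most $2\max_a|\pt(x,a)-p^*(x,a)|$. So before the first round, $\risk_\ell(h_\ell)\le\mathrm{opt}_\ell+3\eps/8$.

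In each round, Proposition~\ref{prop:cover} and Lemma~\ref{lem:exchange} supply the hypothesis of Lemma~\ref{lem:commit}. Since $T\le1/\tau$, the conclusion of that lemma holds for all losses and rounds except with probability $3m|\cL|T2^{-r}\le\delta/4$. Allowing $2\tau$ for estimation error, each round raises $\risk_\ell(h_\ell)$ by at most $7\tau$. The total increase is at most $\eps/8$.

Each individual remains in $\Omega$ to the end with probability at most $(1-\pi)^T\le\eps\delta/32$. By Markov's inequality, the final $\Omega$ has mass at most $\eps/8$ except with probability $\delta/4$. The invariant then gives $\risk_\ell(\ft_\ell)\le\risk_\ell(h_\ell)+\eps/8\le\mathrm{opt}_\ell+5\eps/8$.
\end{proof}

The rules used in one round depend on all earlier rounds, and there may be exponentially many of them. We must check that neither fact inflates the circuit.

\begin{proposition}\label{prop:size}
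If $|\cX_0|\le\Lambda^{O(1)}/\eps$, then $\pt$ has a circuit of size $(s/\eps+n^2)\Lambda^{O(1)}$.
\end{proposition}

\begin{proof}
We build one circuit in which the following \emph{shared values} are each computed once. They are the table entry of $x$, if any, and for every round the values $M_i(x)$, $V_i(x)$ and $q(x)$, together with the membership bits of $x$ in $\Omega$, in $A$ and in the sets of $\cS$.

Given the shared values of earlier rounds, the current rule $h_\ell(x)$ for any one loss can be computed with $s\Lambda^{O(1)}$ further gates. To do so, evaluate the initial rule and the $2k$ numbers $\ell(x,a,y)$, apply the table, and replay the at most $T$ replacements in order. Each replacement is specified by a hard-wired pair $(u,G)$. It needs the previous value of $h_\ell(x)$, one best response, and at most $R$ tests of the form $x\in F_{g,i}$. Each test is two evaluations of $\widehat\Psi$ on $g(x)$ and shared values, so Lemma~\ref{lem:bits} applies. The rest of the arithmetic is exact. It adds and compares numbers of $s+\Lambda^{O(1)}$ bits, or multiplies them by numbers of $\Lambda^{O(1)}$ bits.

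An update in Cover-Boost involves a single loss. It attaches one such subcircuit, one acceptance test and one addition to the wires holding $V(x)$, at a cost of $s\Lambda^{O(1)}$ gates. Audits add no gates. By Proposition~\ref{prop:cover}, there are at most $TR(B/\tau+1)\le\Lambda^{O(1)}/\eps$ updates in all. The rescaling steps and the selection of the output cost $\Lambda^{O(1)}$ gates, the hash functions cost $n^2\Lambda^{O(1)}$, and the table costs $O(|\cX_0|(n+k\log(1/\eps)))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the construction with $\delta=1/2$, optimal initial rules and exact risks. Take $\cX_0=\{x:\cD(x)>\alpha\}$ and fill the table with rounded values of $p^*$. By Propositions~\ref{prop:correct} and~\ref{prop:size}, some choice of the hash functions gives an omnipredictor satisfying the second size bound.

If $\eps\ge2^{-n}$, then $\log(|\cL|/\eps)=O(s\log s)$, so that bound is $\poly(s,k)/\eps$. If $\eps<2^{-n}$, tabulate $p^*$ on all of $\cX$ to within $\eps/2$. This is an omnipredictor of size $O(2^n(n+k\log(1/\eps)))$. Writing $\log_2(1/\eps)=n+v$, we have $2^n(n+v)\le2n2^{n+v}$, so the size is $O(kn/\eps)$.
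\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Use the procedures of Section~\ref{sec:supervised}, with a fresh batch for every audit and for every execution of step 2 of a round. There are at most $\Lambda^{O(1)}/\eps$ batches, each estimating at most $|\cL|\Lambda^{O(1)}$ risks. (If a phase exceeds its bound on updates, some estimate was wrong and we stop.) A choice of $\delta'=\eps\delta/\Lambda^{O(1)}$ makes all the procedures succeed with probability $1-\delta/2$. Each batch has $\Lambda^{O(1)}/\eps^2$ samples. For the table, $N_0\le\Lambda^{O(1)}/\eps$ and $N_1\le\Lambda^{O(1)}/\eps^3$. Every rule whose risk is estimated has an explicit circuit of size $\poly(s,\Lambda,1/\eps)$, which gives the running time. Propositions~\ref{prop:correct} and~\ref{prop:size} complete the proof.
\end{proof}

\begin{corollary}\label{cor:mixture}
In the setting of Theorem~\ref{thm:main}, there is a mixture of predictors whose best response has expected risk at most $\mathrm{opt}_\ell+\eps$ for every $\ell\in\cL$. Its components are computed jointly by a circuit of size $(s/\eps)\cdot\poly(k,\log(1/\eps))$.
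\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:mixture} with $\eta=5\tau$ and $T=\lceil m\ln(2/\eps)\rceil$, where $\tau$ is the largest power of two with $10m\tau\le\eps$. Count gates as in Proposition~\ref{prop:size}. There is no table and no hashing, and no parameter depends on $|\cL|$.
\end{proof}

\paragraph{Larger Outcome Sets.}
For a finite outcome set $\cY$, take $K=\{1\}\times\Delta(\cY)^k$, and let $\ell_a(x)$ hold the vector $\ell(x,a,\cdot)$ in block $a$ and zeros elsewhere. For supervised prediction, take $K=\{1\}\times\Delta(\cY)$ and $\ell_a(x)=(0,\ell(x,a,\cdot))$. In both cases $K$ is an explicit polytope in $\{1\}\times[0,1]^{d-1}$ with $3\le d\le k|\cY|+1$, and the maps \eqref{eq:g} take values in $[-1,1]^d$. The proof of Theorem~\ref{thm:main} applies with optimization and rounding done inside $K$, and with table errors measured in total variation. It gives size $\poly(s,k,|\cY|)/\eps$.

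\section{Universal Adaptability}\label{sec:ua}

Because Theorem~\ref{thm:main} lets losses depend on the individual, we can use the reweighting argument of \cite{KP}, which adapts an idea of \cite{KKGKR}.

\begin{proof}[Proof of Theorem~\ref{thm:ua}]
Let $\bar\omega\le2\omega_{\max}$ be the least power of two that bounds every function in $\cW$. The losses $\ell^\omega(x,a,y)=\omega(x)\ell(x,a,y)/\bar\omega$ take values in $[0,1]$ and have circuits of size $O(s^2)$. Apply Theorem~\ref{thm:main} to them with error $\eps/\bar\omega$. For any rule $h$, its $\ell$-risk over $\cD_\omega$ equals $\bar\omega\cdot\risk_{\ell^\omega}(h)$. The best responses for $\ell$ and $\ell^\omega$ agree wherever $\omega(x)>0$. Hence the predictor has error at most $\eps$ over every $\cD_\omega$. Optimality of the exponents follows from Proposition~\ref{prop:lb} below, with $s=O(\log(\omega_{\max}/\eps))$.
\end{proof}

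\section{Lower Bounds and Connections to Indistinguishability}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Both parts use the standard fact that some function $\phi:\cX\to\{0,1\}$ cannot be computed on three quarters of its inputs by circuits of size less than $\Omega(|\cX|/\log|\cX|)$. Indeed, there are $2^{O(S\log S)}$ circuits of size $S$, and each agrees this well with a random $\phi$ with probability at most $e^{-|\cX|/8}$. Throughout the section, $\cYh=\{0,1\}$, $\cD$ is uniform, and $p^*(x,a)=\phi(x)$.

\paragraph{On Omniprediction.}
The first bound treats plain and universally adaptable omnipredictors together.

\begin{proposition}\label{prop:lb}
Let $1/\eps\ge4$, $\omega_{\max}\ge1$ and $s\ge\log_2(\omega_{\max}/\eps)$ be powers of two, and put $Z=s\,\omega_{\max}/\eps$. There are classes $\cL$, $\cH$ and $\cW$ with circuits of size $O(s)$ for which every $\cW$-universally adaptable $(\cL,\cH,\eps)$-performative omnipredictor has size $\Omega(Z/\log Z)$. If $\omega_{\max}=1$, then $\cW=\{1\}$.
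\end{proposition}

\begin{proof}
Write $x=(x_1,x_2)$, where the block index $x_1$ takes $\omega_{\max}/(4\eps)$ values and $x_2$ takes $s$ values. Let $\cH$ consist of all Boolean functions of $x_2$. For each block $j$, let $\cL$ contain the loss $\ind\{x_1=j\}\ind\{a\ne y\}$. Divide the blocks into $\omega_{\max}$ equal parts according to a prefix of $x_1$. For each part, let $\cW$ contain $\omega_{\max}$ times its indicator. All these functions have circuits of size $O(s)$.

Given $\pt$, let $f(x)=0$ if $\pt(x,0)\le1-\pt(x,1)$, and $f(x)=1$ otherwise. The circuit size of $f$ is at most a constant times that of $\pt$. On block $j$, the rule $f$ is the best response for the $j$-th loss, and the rule $\phi(j,\cdot)\in\cH$ has zero risk for that loss. Under the shift to its part, the block has mass $4\eps$. So $f$ differs from $\phi$ on at most a quarter of each block. Since $|\cX|=Z/4$, the bound follows.
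\end{proof}

For $\omega_{\max}=1$, this instance has $|\cL|\le1/\eps$ and $n\le\log_2(s/\eps)$. The second bound of Theorem~\ref{thm:main} is therefore tight in $s$ and $\eps$ together, up to logarithmic factors.

\paragraph{On Outcome Indistinguishability.}
Recall that $\pt$ is $(\cL,\cH,\eps)$-POI if, for all $\ell\in\cL$ and $h\in\cH$, replacing $p^*$ by $\pt$ changes $\risk_\ell(h)$ by at most $\eps$.

\begin{proposition}
Let $\eps\le1/16$ be a power of two. There are classes $\cL$ and $\cH$ with circuits of size $O(\log(1/\eps))$ for which every $(\cL,\cH,\eps)$-POI predictor has size $\Omega(\eps^{-2}/\log(1/\eps))$.
\end{proposition}

\begin{proof}
Take $2^n=1/(64\eps^2)$ and the single loss $\ell(x,a,y)=ay$. Let $\cH$ consist of all parity functions and their complements. With $e(x)=\pt(x,1)-\phi(x)$, the POI condition says that $|\E_x[h(x)e(x)]|\le\eps$ for all $h\in\cH$. Every Fourier character is the difference of two members of $\cH$, so every Fourier coefficient of $e$ has magnitude at most $2\eps$. By Parseval's identity, $\E_x[e(x)^2]\le4\eps^22^n=1/16$. Thresholding $\pt(x,1)$ at $1/2$ therefore computes $\phi$ on at least three quarters of the inputs.
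\end{proof}

Thus, with two decisions and $s=O(\log(1/\eps))$, every instance has an omnipredictor of size $\widetilde O(1/\eps)$, while some instances have no indistinguishable model of size below $\widetilde\Omega(1/\eps^2)$. The best dependence on $k$ that is compatible with the $1/\eps$ rate remains open.

\end{document}
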